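# THE EXACT MINIMAX RISK FOR A SURVIVAL FUNCTION UNDER INTERVAL CENSORING WITH K PLANNED INSPECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survival function is to be estimated from $n$ subjects. Each subject is inspected at most $K\ge2$ times, at increasing times chosen by the statistician, possibly sequentially. The loss is the integrated squared error on $[0,1]$, and the lifetime distribution is arbitrary. We prove that, as $n\to\infty$ and uniformly in $K$, the minimax risk is equivalent to $1/(4n\sin^2\vartheta)$, where $\vartheta\in(0,\pi/2)$ solves $\vartheta\tan\vartheta=\pi^2(K-1)/\log^2n$. Two planned inspections thus give the risk $\log^2n/(4\pi^2n)$, and the minimax risk of an uncensored sample is recovered if and only if $K/\log^2n\to\infty$. We also find the local asymptotic minimax risk at every distribution. One two-stage procedure attains all these bounds. Plans fixed in advance reach the same global rate, but for $K=o(\log^2n)$ they lose an asymptotic factor between $4/3$ and $4$, whose exact value is left open.

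**MSC 2020 subject classification:** 62N02, 62G05, 62C20, 62L05.

**Keywords and phrases:** Interval censoring, inspection design, minimax constant, sequential design, survival function.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with common survival function $S$ and distribution function $F=1-S$. Under interval censoring, subject $i$ is examined at no more than $K$ times $T_{i,1}<T_{i,2}<\cdots$, and the data are the pairs

$$
\big(T_{i,j},\ \mathbf 1\{X_i\le T_{i,j}\}\big). \tag{1}
$$

The value $K=1$ gives current status data, and $K=2$ gives interval censoring case 2. We ask how accurately $S$ can be estimated from $K$ examinations per subject when their times are well chosen.

Most of the literature takes the law of the inspection times as given. The squared error of the maximum likelihood estimator is then typically of order $n^{-2/3}$; see Groeneboom and Wellner (1992). For current status data and regularity $\alpha$, Brunel and Comte (2009) obtained the rate $n^{-2\alpha/(2\alpha+1)}$ adaptively, and Efromovich (2021) developed a sharp minimax theory. In case 2, when the two times have a positive density on the diagonal, Birgé (1999) improved the pointwise squared error to $(n\log n)^{-2/3}$; see also Groeneboom and Ketelaars (2011). Bouaziz, Brunel and Comte (2019) studied the integrated risk in case 2. Their least squares estimator has variance of order $m/n$ on a model of dimension $m$, whether or not the two times are separated. They consider a contrast based on the event that $X_i$ falls between the inspections, but their final contrast is a sum of two current status contrasts, and they point out that it misses Birgé's logarithm. This raises the question of how much a second inspection, or a $K$-th, can bring at best.

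Chosen inspection times have been studied in learning theory. With one adaptively chosen threshold per subject, the cube root rate persists up to logarithms (Okoroafor et al., 2023). In a pricing problem, Dai, Lin and Slivkins (2026) estimate a distribution function by interval queries along a dyadic tree, in order to show that two prices are about as good as full feedback. Under local privacy, which is a different constraint, Liu, Chang and Hu (2026) find the rate $\log^2n/n$. To our knowledge, these works determine neither the optimal constant for the data (1) nor the role of $K$.

We determine both, with no assumption on $F$. Take $[0,1]$ as time interval and set

$$
\tau=\frac{\log^2n}{4\pi^2(K-1)},\qquad V(F)=\int_0^1F(1-F),\qquad A(F)=\Big(\int_0^1\sqrt f\Big)^2, \tag{2}
$$

where $f$ is the density of the absolutely continuous part of $F$. We show that the best integrated risk on small neighbourhoods of $F$, over all sequential inspection plans and all estimators, is

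$$
\frac{V(F)+\tau A(F)+o(1+\tau)}n ,
$$

uniformly in $K\ge2$. The first term is the risk of the empirical distribution function of the unobserved lifetimes. The second is the cost of censoring. Maximizing over $F$ gives the formula in the abstract. Two stages of planning attain this risk, and one stage does not when $K=o(\log^2n)$.

Several ideas are borrowed. The dyadic estimator of Section 2.2 is a variant of the tree method above and of multilevel Monte Carlo (Heinrich, 1998). The constant $\log N/\pi$ is familiar from factorizations of the triangular matrix of ones (Mathias, 1993; Henzinger et al., 2023), and Dvijotham et al. (2024) combine good blocks recursively in that setting. The optimization leading to $\int\sqrt f$ parallels quantization theory (Graf and Luschgy, 2000). The lower bounds combine the van Trees inequality (Gill and Levit, 1995) with a bound on the trace of the Fisher information, as in Barnes et al. (2020). Liu et al. (2026) also share an information budget among trigonometric perturbations.

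Section 2 constructs estimators on a given grid. Section 3 chooses the grid from a pilot sample. Section 4 gives the lower bounds and the minimax risk, and Section 5 contains the proofs.

## 2. Definition and study of the estimators

### 2.1. Inspection plans and notation

Let $\mathcal F$ be the set of all distribution functions of laws on $[0,1]$. The same letter denotes a distribution function and its measure. We write $\|\cdot\|$ for the norm of $\mathbb L^2[0,1]$. We estimate $F$, since $\widehat S=1-\widehat F$ has the same error. The letter $c$ denotes numerical constants, which may change from line to line.

The interval $[0,1]$ is a normalization. Let $X$ take values in $[0,\infty]$, and let $W$ be a continuous distribution function on $\mathbb R^+$ that increases strictly from $0$ for as long as it is below $1$. Replacing $X$ by $W(X)$ transfers our results to the loss $\int(\widehat S-S)^2dW$.

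A **plan** proceeds step by step. At each step it either stops, or selects a subject $i$ and a time $t\in[0,1)$ and learns whether $X_i\le t$. Its choices may depend on all previous answers and on an auxiliary random variable independent of the lifetimes. Each subject is inspected at most $K$ times, at increasing times. An estimator is a measurable function of the answers and of the auxiliary variable.

A plan has **one stage** if its choices do not depend on the answers. The usual case 2 model is a one-stage plan with $K=2$.

A **probe** is a random set of inspection times for one subject, together with a statistic computed from the answers. Independent probes can be applied to the same subject by drawing all their times beforehand and sorting them.

### 2.2. A naive estimator

Fix an integer $h\ge1$. Draw $l$ uniformly in $\{1,\dots,h\}$, then $a$ uniformly among the multiples of $2^{1-l}$ in $[0,1)$. Inspect at $a$ and $a+2^{-l}$, and set

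$$
\xi(t)=h2^{l-1}\,\mathbf 1\{a<X\le a+2^{-l}\}\,\mathbf 1\{a+2^{-l}\le t<a+2^{1-l}\}.
$$

The condition $a<X$ is dropped when $a=0$. Apply $\lfloor K/2\rfloor$ independent probes to each subject, and let $\widehat F^{(0)}$ be the average of all the resulting functions. Let $\mathbb F_n$ be the empirical distribution function of the lifetimes.

**Proposition 1.** *For all $F\in\mathcal F$, $n\ge1$ and $K\ge2$,*

$$
\mathbb E\|\widehat F^{(0)}-\mathbb F_n\|^2\le2^{-h}+\frac{h^2}{2n\lfloor K/2\rfloor},\qquad
\mathbb E\|\widehat F^{(0)}-F\|^2\le\frac1{4n}+2^{-h}+\frac{h^2}{2n\lfloor K/2\rfloor}.
$$

Take $h=\lceil2\log_2n\rceil$. If $K/\log^2n\to\infty$, then $\sqrt n(\widehat F^{(0)}-F)$ has the same limit law in $\mathbb L^2$ as the empirical process. For smaller $K$ the bound has the right order but not the right constant.

### 2.3. Improved estimator

We make two changes. The inspected intervals will have lengths spread evenly on a logarithmic scale. They will also be adjacent, so that $r+1$ inspections produce $r$ intervals.

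Fix an integer $q\ge4$ and put $\varepsilon=1/q$.

#### 2.3.1. First step: a probe on one block

Here the unknown is an integer $J$, and an inspection at an integer $u$ reveals whether $J<u$. Let $1\le r\le q^2$ and $B\ge2q^4$ be integers, and put $\omega_m=2\pi m/B$. For $0\le J,k<B$,

$$
\mathbf 1\{J<k\}=\Big(\frac kB+\frac{B-1}{2B}\Big)-\frac JB+\frac1B\sum_{m=1}^{B-1}\frac{e^{\mathrm i\omega_m(k-J)}}{e^{\mathrm i\omega_m}-1}. \tag{3}
$$

Indeed, both sides vanish at $k=J$, and both increase by $\mathbf 1\{k=J\}$ from $k$ to $k+1$. Set

$$
D=\Big\lfloor\frac{\varepsilon B}r\Big\rfloor,\quad H_D=\sum_{d=1}^D\frac1d,\quad
\sigma_m=\sum_{d=1}^D\frac{4\sin^2(\pi md/B)}{d^2},\quad
\kappa_m=\frac{r\sigma_m}{BH_D|e^{\mathrm i\omega_m}-1|^2}.
$$

We define $\zeta(k)$, $0\le k<B$, by choosing at random one of three operations, one for each term of (3).

**(a)** With probability $\varepsilon/2$, inspect at $0$ and $B$. Set $\zeta(k)=\frac2\varepsilon\big(\frac kB+\frac{B-1}{2B}\big)\mathbf 1\{0\le J<B\}$.

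**(b)** With probability $\varepsilon/2$, draw $u$ uniformly in $\{1,\dots,B\}$ and inspect at $u$ and $B$. Set $\zeta(k)=-\frac2\varepsilon\mathbf 1\{u\le J<B\}$.

**(c)** With probability $1-\varepsilon$, draw $d\in\{1,\dots,D\}$ with probability $1/(dH_D)$, and draw $s$ uniformly in $\{0,\dots,B-1\}$. Consider the $r$ disjoint arcs of integers $[s+(l-1)d,\,s+ld)$, $1\le l\le r$, reduced modulo $B$.

- If $s+rd\le B$, inspect at $s,s+d,\dots,s+rd$ and put $\nu=1$.
- Otherwise the arcs cover the two segments $[s,B)$ and $[0,s+rd-B)$, and cut each of them into at most $r$ pieces. Select one segment with a fair coin, inspect at the ends of its pieces, and put $\nu=2$.

If $J$ is found in an inspected piece of an arc $\Gamma$, set

$$
\zeta(k)=\frac{\nu}{(1-\varepsilon)Bd}\sum_{m=1}^{B-1}\sum_{j\in\Gamma}\frac{e^{\mathrm i\omega_m(k-j)}}{\kappa_m(e^{\mathrm i\omega_m}-1)}. \tag{4}
$$

Otherwise set $\zeta=0$. The sum is real, because the terms $m$ and $B-m$ are conjugate.

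This probe uses at most $r+1$ inspections, and $\zeta=0$ whenever $J\notin[0,B)$.

**Lemma 1.** *We have $\mathbb E_J\zeta(k)=\mathbf 1\{0\le J<k\}$. Moreover, $B=B(q)$ can be chosen so that, for all $r\le q^2$,*

$$
\frac1{B^2}\sum_{J=0}^{B-1}\sum_{k=0}^{B-1}\mathbb E_J\zeta(k)^2\le(1+c\varepsilon)\frac{\log^2B}{\pi^2r}. \tag{5}
$$

From now on $B$ has this value.

#### 2.3.2. The estimator on a grid

Let $0=t_0<\dots<t_N=1$, with $N\ge qB$, and put $I_k=[t_k,t_{k+1})$. Define $J(x)=\max\{k:t_k<x\}$, with $J(0)=-1$, and write $J=J(X)$. For $0\le k<N$, an inspection at time $t_k$ reveals whether $J<k$. For the other integers $k$, the answer is known without inspection.

If $K\le q^2$, take $(r,R)=(K-1,1)$. Otherwise take $(r,R)=(q-1,\lfloor K/q\rfloor)$. In both cases

$$
R(r+1)\le K,\qquad Rr\ge(1-2\varepsilon)(K-1),\qquad R\ge K/q^2. \tag{6}
$$

Let $h=\lfloor\log(\varepsilon N)/\log B\rfloor$ and draw a shift $s_0$ uniformly in $\{0,\dots,B^h-1\}$. The blocks of level $l$ are the intervals $[a,a+B^l)$, $a\in s_0+B^l\mathbb Z$, that meet $\{0,\dots,N-1\}$. Let $b_l$ be their number. We define a probe $\xi(k)$, $0\le k<N$, as follows.

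- With probability $\varepsilon$, select uniformly a block $[a,a+B^h)$ of level $h$ and inspect at $a$. On this block, set $\xi(k)=\varepsilon^{-1}b_h\mathbf 1\{J<a\}$.
- With probability $1-\varepsilon$, select uniformly a level $l\in\{1,\dots,h\}$, then a block $[a,a+B^l)$ of that level. Apply the probe of Section 2.3.1 to $J'=\lfloor(J-a)/B^{l-1}\rfloor$, noting that $J'<u$ means $J<a+uB^{l-1}$. On this block, set
$$
\xi(k)=\frac{hb_l}{1-\varepsilon}\,\zeta\big(\lfloor(k-a)/B^{l-1}\rfloor\big).
$$

In both cases $\xi$ vanishes outside the selected block. Each subject receives $R$ independent probes. The estimator $\widehat F^{(1)}$ is equal, on $I_k$, to the average of the $nR$ values of $\xi(k)$.

Set

$$
\mathcal B(F)=\sum_{k=0}^{N-1}|I_k|\big(F(t_{k+1})-F(t_k)\big)^2,\qquad
\rho(x)=N\max\{|I_k|:|k-J(x)|<\varepsilon N\}.
$$

**Proposition 2.** *For all $F\in\mathcal F$, $n\ge1$, $K\ge2$ and all grids with $N\ge qB$,*

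$$
\mathbb E\|\widehat F^{(1)}-F\|^2\le\mathcal B(F)+\frac1n\Big[V(F)+\sqrt{\mathcal B(F)}+(1+c\varepsilon)\frac{\log^2N}{\pi^2(K-1)}\int\rho\,dF+\frac{C_q}K\Big],
$$

*where $C_q$ depends only on $q$.*

### 2.4. Discussion about rates

On a regular grid $\rho=1$. The variance then grows like $\log^2N$, where the regression bound of Bouaziz et al. (2019) grows like $N$.

If $F$ has a bounded density, then $\mathcal B(F)=O(N^{-2})$, and slightly more than $\sqrt n$ cells suffice. For arbitrary $F$ we only have $\mathcal B(F)\le1/N$. This calls for about $n$ cells and multiplies $\log^2N$ by four. A pilot sample removes this factor, and also lets us minimize $\int\rho\,dF$.

## 3. Selection of the grid

Fix a sequence $g_1\equiv1,g_2,\dots$ of positive Lipschitz probability densities on $[0,1]$, dense for the uniform norm among the positive continuous densities. Given an integer $p$, let $\gamma=\min_{j\le p}\min_xg_j(x)$. Choose $q\ge\max(p,4)$ such that

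$$
g_j(x)\le(1+1/p)\,g_j(y)\qquad\text{for }j\le p\text{ and }|x-y|\le2/(q\gamma). \tag{7}
$$

The procedure is defined for $n$ large enough.

**First stage.** Apply Section 2.2 to $n'=\lceil n/\log n\rceil$ subjects, with two inspections each and $h=\lceil\log_2n\rceil$. Let $\widetilde F$ be the $\mathbb L^2$ projection of the result on the closed convex set $\mathcal F$. By Proposition 1,

$$
\sup_{F\in\mathcal F}\mathbb E\|\widetilde F-F\|^2\le c\,\frac{\log^3n}n. \tag{8}
$$

Let $\hat g$ be the first minimizer of $\int g^{-1}d\widetilde F$ among $g_1,\dots,g_p$.

**The grid.** Put $Q=\lceil\sqrt n\rceil$, $T=\log^4n$ and $N_0=\lceil\sqrt n\log^6n\rceil$. The *knots* are the points $j/Q$, $0\le j\le Q$, and the quantiles $\min\{t:\widetilde F(t)\ge j/Q\}$, $1\le j\le Q$. The grid consists of:

- the knots;
- the points $u\pm n^{-2}(1+1/T)^j$ lying in $[0,1]$, where $u$ is a knot and $j\ge0$;
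- the quantiles of $\hat g$ of orders $j/N_0$, $0\le j\le N_0$.

The first two families have $O(\sqrt n\log^5n)$ points. Hence, whatever the data,

$$
N=(1+o(1))N_0,\qquad\log N=(\tfrac12+o(1))\log n. \tag{9}
$$

**Second stage.** Apply Section 2.3.2 on this grid to the remaining $n-n'$ subjects. Call the result $\widehat F$.

**Theorem 1.** *There is a sequence $p_n\to\infty$, independent of $F$ and $K$, such that the two-stage estimator with $p=p_n$ satisfies, for every $F\in\mathcal F$,*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{K\ge2}\ \sup_{G\in\mathcal F,\ \|G-F\|\le\delta}\ \frac{n\,\mathbb E_G\|\widehat F-G\|^2-V(F)-\tau A(F)}{1+\tau}\le0 .
$$

**Remark 1.** When $F$ has a positive continuous density, $\int g^{-1}dF$ is minimized by $g\propto\sqrt f$, and this is the density of grid points that the procedure aims at. The singular part of $F$ does not enter $A(F)$. The tuning above serves first order asymptotics only. For moderate $n$, the explicit guarantee is Proposition 1.

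## 4. Lower bounds and minimax risk

For $\mathcal G\subset\mathcal F$, let

$$
\mathcal R_{n,K}(\mathcal G)=\inf\ \sup_{G\in\mathcal G}\mathbb E_G\|\widehat F-G\|^2,
$$

where the infimum runs over all plans of Section 2.1 and all estimators. Write $\mathcal R^{\rm one}_{n,K}(\mathcal G)$ for the same infimum restricted to one-stage plans.

**Theorem 2.** *For every $F\in\mathcal F$ and $\delta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{K\ge2}\ \frac{n\,\mathcal R_{n,K}(\{G\in\mathcal F:\|G-F\|\le\delta\})-V(F)-\tau A(F)}{1+\tau}\ge0 .
$$

Theorems 1 and 2 identify the local risk. Its maximum over $F$ can be computed, which gives the main result.

**Theorem 3.** *Let $\vartheta\in(0,\pi/2)$ solve $\vartheta\tan\vartheta=\pi^2(K-1)/\log^2n$. As $n\to\infty$, uniformly in $K\ge2$,*

$$
\mathcal R_{n,K}(\mathcal F)=\frac{1+o(1)}{4n\sin^2\vartheta},
$$

*and the two-stage procedure of Theorem 1 attains this risk.*

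For $K=o(\log^2n)$, this reads

$$
\mathcal R_{n,K}(\mathcal F)\sim\frac{\log^2n}{4\pi^2(K-1)\,n}.
$$

The risk is $O(1/n)$ if and only if $K/\log^2n$ stays bounded away from zero. The uncensored minimax risk is equivalent to $1/(4n)$ (Phadia, 1973), and it is matched if and only if $K/\log^2n\to\infty$.

**Remark 2.** Suppose instead that all subjects are examined on the same $K$ prescribed dates. Two point masses near the ends of the longest gap then give identical data. The maximal risk is therefore at least $1/(4(K+1))$, so such a schedule needs $K$ at least of order $n$ to reach the risk $O(1/n)$.

The next result shows that the second stage is needed for the optimal constant, though not for the rate.

**Theorem 4.** *As $n\to\infty$, uniformly in $K\ge2$,*

$$
\big(\tfrac43-o(1)\big)\tau\le n\,\mathcal R^{\rm one}_{n,K}(\mathcal F)\le(1+o(1))\big(\tfrac14+4\tau\big).
$$

In particular, no joint law of the two inspection times in the case 2 model gives a maximal risk over $\mathcal F$ below $(1-o(1))\log^2n/(3\pi^2n)$, even if that law depends on $n$. We do not determine the exact constant for one-stage plans.

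Finally, no finite regularity removes the order $\tau/n$.

**Proposition 3.** *Let $\alpha\ge1$ be an integer. Let $\mathcal F_\alpha$ consist of the laws with density $1+u$, where $\|u^{(j)}\|_\infty\le1/2$ for $0\le j<\alpha$. For $n$ large enough and all $K\ge2$, we have $n\,\mathcal R_{n,K}(\mathcal F_\alpha)\ge\tau/(7\alpha^2)$.*

## 5. Proofs

### 5.1. Proof of Proposition 1

Let $t\in[k2^{-h},(k+1)2^{-h})$. By the binary expansion of $k$, the mean $\mathbb E(\xi(t)\mid X=x)$ equals $\mathbf 1\{x\le k2^{-h}\}$ if $k\ge1$, and $0$ if $k=0$. As a function of $t$, it differs from $\mathbf 1\{x\le t\}$ on a set of length at most $2^{-h}$. By convexity, the squared bias is at most $2^{-h}$, both relative to $F$ and, conditionally on the lifetimes, relative to $\mathbb F_n$.

At each level, at most one value of $a$ gives $\xi\ne0$. Hence

$$
\mathbb E(\|\xi\|^2\mid X)\le\sum_{l=1}^h\frac{(h2^{l-1})^2\,2^{-l}}{h2^{l-1}}=\frac{h^2}2 .
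$$

The probes are conditionally independent, which gives the first inequality. For the second, add the variance of the conditional mean. That mean is an average of $n$ independent indicators, so its variance is at most $1/(4n)$. □

### 5.2. Proof of Lemma 1

Let $0\le J<B$. Operations (a) and (b) contribute the first two terms of (3) to $\mathbb E_J\zeta(k)$. In (c), the factor $\nu$ compensates for the coin, and a given arc of length $d$ is among the $r$ arcs with probability $r/B$. Put $\Phi_d(m)=|\sum_{j=0}^{d-1}e^{\mathrm i\omega_mj}|^2$. Then

$$
\sum_{\Gamma\ni J,\ |\Gamma|=d}\ \sum_{j\in\Gamma}e^{\mathrm i\omega_m(J-j)}=\Phi_d(m),\qquad
\frac r{BH_D}\sum_{d=1}^D\frac{\Phi_d(m)}{d^2}=\kappa_m. \tag{10}
$$

So (c) contributes the last term of (3), and $\zeta$ is unbiased.

Operations (a) and (b) contribute at most $7q$ to the left side of (5). For (c), Parseval's identity shows that when (4) applies,

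$$
\frac1B\sum_k\zeta(k)^2=\frac{\nu^2}{(1-\varepsilon)^2B^2}\sum_{m=1}^{B-1}\frac{\Phi_d(m)}{d^2\kappa_m^2|e^{\mathrm i\omega_m}-1|^2}.
$$

Take $J$ uniform in $\{0,\dots,B-1\}$. Given $(d,s)$, formula (4) applies with probability $rd/(\nu B)$. Also $\mathbb E(\nu\mid d)\le1+rd/B\le1+\varepsilon$. By (10), the contribution of (c) is therefore at most

$$
\frac{1+\varepsilon}{(1-\varepsilon)B^2}\sum_m\frac1{\kappa_m|e^{\mathrm i\omega_m}-1|^2}
=\frac{(1+\varepsilon)H_D}{(1-\varepsilon)rB}\sum_{m=1}^{B-1}\frac1{\sigma_m}.
$$

We use the Fourier series

$$
\sum_{d\ge1}\frac{2\sin^2(\pi dx)}{\pi^2d^2}=x(1-x),\qquad0\le x\le1. \tag{11}
$$

It shows that the complete series defining $\sigma_m$ has sum $\sigma_m^*=2\pi^2m(B-m)/B^2$. Thus $\sum_m1/\sigma^*_m=BH_{B-1}/\pi^2$. Since $D\ge B/(2q^3)$, we have $\sigma_m^*-\sigma_m\le4/D\le8q^3/B$.

If $\min(m,B-m)\ge q^4$, then $\sigma_m^*\ge\pi^2q^4/B$, and so $\sigma_m\ge(1-\varepsilon)\sigma_m^*$.

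There are fewer than $2q^4$ other values of $m$. For these, $|\sin(\pi md/B)|\ge2d/B$ whenever $d\le B/(2q^4)$, which gives $\sigma_m\ge4/(q^4B)$.

Altogether, the left side of (5) is at most

$$
\frac{(1+\varepsilon)H_B}{(1-\varepsilon)r}\Big(\frac{H_B}{(1-\varepsilon)\pi^2}+q^8\Big)+7q .
$$

Since $r\le q^2$ and $H_B\sim\log B$, inequality (5) holds for $B$ large enough in terms of $q$. □

### 5.3. Proof of Proposition 2

Let $k_l$ be the largest element of $s_0+B^l\mathbb Z$ not exceeding $k$, so that $k_0=k$. Then

$$
\mathbf 1\{J<k\}=\mathbf 1\{J<k_h\}+\sum_{l=1}^h\mathbf 1\{k_l\le J<k_{l-1}\}.
$$

Given $s_0$, the first branch of the probe contributes the first term to $\mathbb E_J\xi(k)$. By Lemma 1, the second branch contributes the sum. Hence $\mathbb E_J\xi(k)=\mathbf 1\{J<k\}$.

We have $\varepsilon N/B<B^h\le\varepsilon N$, so

$$
b_l\le NB^{-l}+2\le(1+2\varepsilon)NB^{-l},\qquad b_h\le qB+2 .
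$$

The first branch thus contributes at most $q(qB+2)$ to each $\mathbb E_J\xi(k)^2$.

In the second branch, $\xi(k)=0$ unless the selected block contains both $k$ and $J$, which forces $|k-J|<\varepsilon N$. Because of the random shift, the position $J'$ of $J$ in its interval of level $l$ is uniform on $\{0,\dots,B-1\}$. Each coordinate of $\zeta$ is repeated at most $B^{l-1}$ times. This branch therefore contributes to $\sum_k\mathbb E_J\xi(k)^2$ at most

$$
\sum_{l=1}^h\frac{h(1+2\varepsilon)NB^{-l}}{1-\varepsilon}\,B^{l-1}\,\frac1B\sum_{J'=0}^{B-1}\sum_{k'=0}^{B-1}\mathbb E_{J'}\zeta(k')^2\le(1+c\varepsilon)\frac{N\log^2N}{\pi^2r},
$$

by (5) and $h\log B\le\log N$. Consequently

$$
\sum_k|I_k|\operatorname{Var}(\xi(k)\mid X)\le(1+c\varepsilon)\frac{\log^2N}{\pi^2r}\,\rho(X)+q(qB+2). \tag{12}
$$

The mean of $\widehat F^{(1)}$ is the function $\bar F$ equal to $F(t_k)$ on $I_k$, and $\|\bar F-F\|^2\le\mathcal B(F)$. Its integrated variance is $n^{-1}\int\bar F(1-\bar F)$ plus $(nR)^{-1}$ times the expectation of the left side of (12). Finally, $\int\bar F(1-\bar F)\le V(F)+\|\bar F-F\|$. The result follows from (6). □

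### 5.4. Proof of Theorem 1

The first lemma shows that refinement near the knots makes the bias much smaller than the error of the pilot.

**Lemma 2.** *The grid of Section 3 satisfies, for all $F\in\mathcal F$,*

$$
\mathcal B(F)\le n^{-2}+\frac4T\big(\|\widetilde F-F\|^2+Q^{-2}\big).
$$

*Proof.* The cells of length at most $n^{-2}$ contribute at most $n^{-2}$ in total. Let $u<v$ be consecutive knots. By construction, every other cell $I_k\subset[u,v)$ satisfies

$$
|I_k|\le\min(t_k-u,\ v-t_{k+1})/T .
$$

Let $\phi_+$ and $\phi_-$ be the positive and negative parts of $F-\widetilde F(u)$. The first is nondecreasing and the second is nonincreasing, so

$$
\big(F(t_{k+1})-F(t_k)\big)^2\le2\big[\phi_+^2(t_{k+1})-\phi_+^2(t_k)\big]+2\big[\phi_-^2(t_k)-\phi_-^2(t_{k+1})\big].
$$

Summing over the cells in $[u,v)$,

$$
\sum_k(v-t_{k+1})\big[\phi_+^2(t_{k+1})-\phi_+^2(t_k)\big]
=\int_u^v\sum_{k:\,t_{k+1}\le t}\big[\phi_+^2(t_{k+1})-\phi_+^2(t_k)\big]dt\le\int_u^v\phi_+^2 .
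$$

The same argument applies to $\phi_-$ with the weights $t_k-u$. The long cells of $[u,v)$ therefore contribute at most

$$
\frac2T\int_u^v\big(F-\widetilde F(u)\big)^2\le\frac4T\int_u^v(F-\widetilde F)^2+\frac4T\int_u^v\big(\widetilde F-\widetilde F(u)\big)^2 .
$$

By the choice of the knots, $v-u\le1/Q$ and $0\le\widetilde F-\widetilde F(u)\le1/Q$ on $[u,v)$. The last integral is thus at most $Q^{-2}(\widetilde F(v)-\widetilde F(u))$. Summing over the knots ends the proof. □

**Lemma 3.** *Let $A_p(F)=\min_{j\le p}\int g_j^{-1}dF$. Then $A_p(F)\le1$, and $A_p(F)\downarrow A(F)$ as $p\to\infty$.*

*Proof.* The first claim holds because $g_1\equiv1$. The Cauchy–Schwarz inequality gives $A_p\ge A$.

By density, $\lim_pA_p(F)$ is the infimum of $\int\phi\,dF\cdot\int_0^1\phi^{-1}$ over positive continuous $\phi$. The infimum is unchanged if we allow Borel functions bounded away from zero and infinity, by approximation in $\mathbb L^1(dx+dF)$.

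Let $0<\eta<1$. Take $\phi=\eta$ on a Lebesgue null set carrying the singular part of $F$. Elsewhere let $\phi$ be $f^{-1/2}$ truncated to $[\eta,1/\eta]$. Both integrals are then at most $\int\sqrt f+\eta$. Let $\eta\to0$. □

Now fix $p$. All remainders below are uniform in $F$ and $K$. By (8) and Lemma 2, $\mathbb E\,\mathcal B(F)=o(1/n)$.

Every cell satisfies $\int_{I_k}\hat g\le1/N_0$, hence $|I_k|\le1/(\gamma N_0)$. For large $n$, a cell with $|k-J(x)|<\varepsilon N$ therefore lies within distance $2\varepsilon/\gamma$ of $x$. By (7) and (9),

$$
\rho(x)\le\frac{(1+1/p)(1+o(1))}{\hat g(x)} .
$$

Let $C_p$ bound the Lipschitz constants of $1/g_1,\dots,1/g_p$. Integration by parts gives

$$
\Big|\int g_j^{-1}d(G-F)\Big|\le C_p\|G-F\|,\qquad j\le p,\quad F,G\in\mathcal F. \tag{13}
$$

With (8) and the definition of $\hat g$, this yields $\mathbb E\int\hat g^{-1}dF\le A_p(F)+o(1)$.

Apply Proposition 2 conditionally on the first stage. Use (9), $n'=o(n)$, $\varepsilon\le1/p$ and $C_q/K=o(\tau)$. We obtain a number $n_0(p)$ such that, for all $n\ge n_0(p)$, all $K\ge2$ and all $G\in\mathcal F$,

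$$
n\,\mathbb E_G\|\widehat F-G\|^2\le V(G)+\tau A_p(G)+\frac cp(1+\tau).
$$

Let $p_n\to\infty$ so slowly that $n\ge n_0(p_n)$ for large $n$. If $\|G-F\|\le\delta$, then $V(G)\le V(F)+\delta$. For any fixed $p\le p_n$, inequality (13) gives $A_{p_n}(G)\le A_p(F)+C_p\delta$. Let $n\to\infty$, then $\delta\to0$, then $p\to\infty$, and use Lemma 3. □

### 5.5. Two tools for the lower bounds

**A Bayesian inequality.** Consider a nonrandomized plan. Its record of answers takes finitely many values. The samples producing a given record form a product of intervals $C_1\times\dots\times C_n$.

Fix the lifetimes of all subjects except $i$. Let $u_1<\dots<u_k$, with $k\le K$, be the times at which subject $i$ would be inspected if $X_i$ were $1$. Let $\mathcal P_i$ be the partition $[0,u_1],(u_1,u_2],\dots,(u_k,1]$. For any value of $X_i$, the plan follows this same course until it finds that the event has occurred. Later inspections of subject $i$ add nothing, since their times increase. So $C_i$ is the cell of $\mathcal P_i$ containing $X_i$, and $\mathcal P_i$ is independent of $X_i$. At most $K-1$ of its cells contain neither $0$ nor $1$. We call them *inner* cells.

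Let $F_0\in\mathcal F$. Let $(s_\lambda)$ be a finite family of bounded functions with $\int s_\lambda dF_0=0$, and let $(e_\lambda)$ be orthonormal in $\mathbb L^2[0,1]$. Set

$$
dF_\theta=\Big(1+\sum_\lambda\theta_\lambda s_\lambda\Big)dF_0,\qquad
\beta_\lambda=\int_0^1e_\lambda(t)\int_{[0,t]}s_\lambda\,dF_0\,dt .
$$

**Lemma 4.** *Let $Z_\lambda$ be independent standard normal variables. Suppose that $a>0$ and $\eta\in(0,1)$ satisfy*

$$
4a\,\mathbb E\Big\|\sum_\lambda Z_\lambda s_\lambda\Big\|_\infty\le\eta. \tag{14}
$$

*Then there is a prior on $\{\theta:\|\sum\theta_\lambda s_\lambda\|_\infty\le\eta\}$ under which every nonrandomized plan and estimator satisfy*

$$
\mathbb E\|\widehat F-F_\theta\|^2\ge(1-\eta)\sum_\lambda\frac{\beta_\lambda^2}{\mathcal I_\lambda+11a^{-2}},\qquad
\mathcal I_\lambda=\mathbb E\sum_{i=1}^n\sum_{C\in\mathcal P_i}\frac{(\int_Cs_\lambda dF_0)^2}{F_0(C)} .
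$$

*The expectations include the prior, and cells with $F_0(C)=0$ are omitted.*

*Proof.* Let $\varphi_a$ be the density of $(aZ_\lambda)$, and put

$$
\chi(\theta)=\min\Big\{1,\ 2\Big(1-\eta^{-1}\Big\|\sum\theta_\lambda s_\lambda\Big\|_\infty\Big)_+\Big\}.
$$

Take the prior density $\Pi\propto\varphi_a\chi^2$. By (14) and Markov's inequality, $\int\varphi_a\chi^2\ge1/2$. By Jensen's inequality, the expectation in (14) is at least $\sqrt{2/\pi}\,\|s_\lambda\|_\infty$. Hence $(\partial_\lambda\chi)^2\le\pi/(8a^2)$ almost everywhere, and the Fisher information of the prior satisfies

$$
4\int(\partial_\lambda\sqrt\Pi)^2\le16\Big(\frac1{4a^2}+\frac\pi{8a^2}\Big)\le11a^{-2}.
$$

The likelihood of a record is $L_\theta=\prod_iF_\theta(C_i)$, and each factor is affine in $\theta$. Therefore

$$
\mathbb E_\theta(\partial_\lambda\log L_\theta)^2=-\mathbb E_\theta\,\partial_\lambda^2\log L_\theta
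=\sum_i\mathbb E_\theta\Big(\frac{\int_{C_i}s_\lambda dF_0}{F_\theta(C_i)}\Big)^2
=\sum_i\mathbb E_\theta\sum_{C\in\mathcal P_i}\frac{(\int_Cs_\lambda dF_0)^2}{F_\theta(C)} .
$$

The last equality conditions on the lifetimes other than $X_i$. Since $F_\theta(C)\ge(1-\eta)F_0(C)$, the prior mean of this quantity is at most $\mathcal I_\lambda/(1-\eta)$.

Finally, $\partial_\lambda\langle F_\theta,e_\lambda\rangle=\beta_\lambda$. Integration by parts in $\theta_\lambda$ gives

$$
\mathbb E\big[\langle\widehat F-F_\theta,e_\lambda\rangle\,(\partial_\lambda\log L_\theta+\partial_\lambda\log\Pi)\big]=\beta_\lambda .
$$

The two scores are orthogonal. Apply the Cauchy–Schwarz inequality, sum over $\lambda$, and use Bessel's inequality. □

The prior does not depend on the plan. For a randomized plan, the lemma therefore applies conditionally on the auxiliary variable.

**Trigonometric perturbations.** Suppose that $F_0$ spreads a mass $\mu>0$ uniformly on an open interval $\Delta=(u,u+\ell)$. Put $y=(x-u)/\ell$. For integers $m_0<m\le M$, we use the two pairs

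$$
(s,e)=\Big(\sqrt{\tfrac2\mu}\cos2\pi my,\ \sqrt{\tfrac2\ell}\sin2\pi my\Big),\qquad
\Big(\sqrt{\tfrac2\mu}\sin2\pi my,\ -\sqrt{\tfrac2\ell}\cos2\pi my\Big),
$$

extended by zero outside $\Delta$. Both have $\beta=\sqrt{\mu\ell}/(2\pi m)$. Thus, over this family,

$$
\sum_\lambda\beta_\lambda=\frac{\sqrt{\mu\ell}}\pi\sum_{m_0<m\le M}\frac1m. \tag{15}
$$

For an interval $C$, put $x=|C\cap\Delta|/\ell$. By (11),

$$
Q_\Delta(C):=\sum_\lambda\Big(\int_Cs_\lambda dF_0\Big)^2=\mu\sum_{m_0<m\le M}\frac{2\sin^2(\pi mx)}{\pi^2m^2}\le\mu\min\Big(x,\ 2Mx^2,\ \frac1{m_0}\Big). \tag{16}
$$

This quantity vanishes when $x=0$ or $x=1$.

By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree $M$ is at most twice its maximum modulus over $7M$ equispaced points. The usual bound on Gaussian maxima then gives

$$
\mathbb E\Big\|\sum_\lambda Z_\lambda s_\lambda\Big\|_\infty\le c\sqrt{M\log(2M)/\mu}. \tag{17}
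$$

We always take $m_0=\lceil\log n\rceil$. We shall also use the inequality

$$
\sum_\lambda\frac{\beta_\lambda^2}{x_\lambda}\ge\frac{(\sum_\lambda\beta_\lambda)^2}{\sum_\lambda x_\lambda}\qquad(x_\lambda>0). \tag{18}
$$

### 5.6. Proof of Theorem 2

Divide $[0,1]$ into $P$ intervals of length $\ell=1/P$, with interiors $\Delta$. Let $F^{(P)}$ spread the $F$-mass of each interval uniformly on it. For a small $\eta>0$, define

$$
F_0=(1-3\eta)F^{(P)}+\eta\,(\mathrm{Leb}+\delta_0+\delta_1),
$$

where $\delta_0$ and $\delta_1$ are point masses. Then $\|F_0-F\|\le\sqrt\ell+3\eta$. With $\mu_\Delta=F_0(\Delta)$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_\Delta\sqrt{\mu_\Delta\ell}\Big)^2\ge(1-3\eta)A(F). \tag{19}
$$

Fix $P$ and $\eta$ with $\sqrt\ell+4\eta\le\delta$. Every law in the support of the prior of Lemma 4 is then within $\delta$ of $F$. We use two families of pairs $(s,e)$ together.

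*Low frequencies.* For each $\Delta$, let $e_\Delta=\ell^{-1/2}\mathbf 1_\Delta$ and $\psi_\Delta(x)=\int_x^1e_\Delta$. Let $v_\Delta>0$ be the variance of $\psi_\Delta$ under $F_0$, and let $s_\Delta$ be $\psi_\Delta$ centred and divided by $\sqrt{v_\Delta}$. Fubini's theorem gives $\beta_\Delta^2=v_\Delta$, and the Cauchy–Schwarz inequality gives $\mathcal I_\Delta\le n$.

Under $F_0$, the random function $\mathbf 1\{X\le\cdot\}$ has total variance $V(F_0)$. Its projection on the span of the $e_\Delta$ has total variance $\sum v_\Delta$, and the remainder has squared norm at most $\ell$. Hence

$$
\sum_\Delta v_\Delta\ge V(F_0)-\ell\ge V(F)-2\sqrt\ell-3\eta. \tag{20}
$$

*High frequencies.* On each $\Delta$, take the trigonometric family with $M=\lfloor\sqrt n/\log^2n\rfloor$. For every interval $C$, inequality (16) gives both $\sum_\Delta Q_\Delta(C)\le F_0(C)$ and $\sum_\Delta Q_\Delta(C)\le2/m_0$. The second bound holds because $C$ partly covers at most two intervals $\Delta$. Use the first bound for the inner cells. Use the second for the at most two other cells, whose mass is at least $\eta$. This gives

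$$
\sum_{\lambda\text{ high}}\mathcal I_\lambda\le n\Big(K-1+\frac4{\eta m_0}\Big). \tag{21}
$$

The functions $e_\lambda$ of the two families are jointly orthonormal. Take $a^{-2}=M\log^2n$. By (17), condition (14) holds for large $n$. The sum of $11a^{-2}$ over all indices is $O(M^2\log^2n)=o(n)$.

Apply Lemma 4, with (20) for the low frequencies and (15), (18), (19), (21) for the high ones. Since $\sum_{m_0<m\le M}1/m\sim\frac12\log n$, we find that $n$ times the Bayes risk is at least

$$
(1-\eta)(1-o(1))\Big[V(F)-2\sqrt\ell-3\eta+(1-3\eta)\,\tau A(F)\Big].
$$

The remainder is uniform in $K$, the plan and the estimator. Let $n\to\infty$, then $\eta\to0$ and $P\to\infty$. □

### 5.7. Proof of Theorem 3

We first compute $\Psi(\tau)=\sup_{F\in\mathcal F}\{V(F)+\tau A(F)\}$. Put $z=1/(2\tan\vartheta)$, so that $2\vartheta/z=1/\tau$. For $F\in\mathcal F$, put $\phi=(F-\frac12)^2+z^2$.

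The function $z^{-1}\arctan((F-\frac12)/z)$ is nondecreasing. Its derivative is $f/\phi$ almost everywhere, and its total increase is at most $2\vartheta/z$. Therefore

$$
\tau A(F)\le\tau\int_0^1\frac f\phi\int_0^1\phi\le\int_0^1\phi=\frac14-V(F)+z^2 .
$$

Both inequalities are equalities for

$$
F(x)=\frac12+\frac{\tan(\vartheta(2x-1))}{2\tan\vartheta},
$$

which satisfies $f=\phi/\tau$. Thus $\Psi(\tau)=\frac14+z^2=1/(4\sin^2\vartheta)$. The uniform law shows that $\Psi(\tau)\ge(1+\tau)/6$, so an error $o(1+\tau)$ is negligible.

By Helly's theorem, $\mathcal F$ is compact in $\mathbb L^2$. Covering it by finitely many of the neighbourhoods given by Theorem 1 yields

$$
n\sup_{F\in\mathcal F}\mathbb E_F\|\widehat F-F\|^2\le\Psi(\tau)+o(1+\tau),
$$

uniformly in $K$.

For the lower bound, consider any sequence $K_n$. By passing to subsequences, we may assume that $\tau/(1+\tau)\to w\in[0,1]$. Since $V$ and $A$ take values in $[0,1]$,

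$$
\frac{\Psi(\tau)}{1+\tau}\longrightarrow\sup_{F\in\mathcal F}\{(1-w)V(F)+wA(F)\}.
$$

Apply Theorem 2 to a fixed $F$ arbitrarily close to attaining this supremum. □

### 5.8. Proof of Theorem 4

For the upper bound, apply Proposition 2 on the regular grid with $N=\lceil n\log n\rceil$. Then $\rho=1$ and $\mathcal B(F)\le1/N$. Let $n\to\infty$, then $q\to\infty$.

For the lower bound, we show that a one-stage plan must divide its inspections among disjoint ranges of scales. For such a plan the partitions $\mathcal P_i$ depend only on the auxiliary variable, so their law is the same under all $F$.

Fix an integer $j_0$ and $\eta\in(0,1/2)$. Put

$$
\ell_j=1/\lceil n^{1-2^{-j}}\rceil,\qquad M_j=\lfloor n^{2^{-j-1}}/\log^2n\rfloor .
$$

For $0\le j\le j_0$, we have

$$
M_j^2\log^2n=o(n\ell_j),\qquad M_j\ell_{j+1}/\ell_j=o(1). \tag{22}
$$

Let $\Delta$ be one of the $1/\ell_j$ open intervals of the regular partition with step $\ell_j$. Let $F_\Delta$ spread the mass $1-2\eta$ uniformly on $\Delta$ and put the mass $\eta$ at each of its endpoints. Use the trigonometric family on $\Delta$ with $F_0=F_\Delta$ and $M=M_j$, and take $a^{-2}=M_j\log^2n$. By (17), condition (14) holds for large $n$. Define, with $0/0=0$,

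$$
w_j(C)=\sum_\Delta\frac{Q_\Delta(C)}{F_\Delta(C)},\qquad W_j=\mathbb E\sum_{i=1}^n\sum_{C\in\mathcal P_i}w_j(C).
$$

Let $\mathcal R$ be the maximal risk of the plan and estimator. Apply Lemma 4, (15) and (18) for each $\Delta$. Then average over $\Delta$ and over the auxiliary variable, using the convexity of $x\mapsto1/x$. With (22), this gives

$$
\mathcal R\ge(1-\eta)(1-2\eta)(1-o(1))\,\frac{\ell_j\,4^{-j-1}\log^2n}{\pi^2\,\ell_j\,(W_j+o(n))}. \tag{23}
$$

We now bound $\sum_jW_j$. There are two cases for a cell $C$.

- If $C$ lies in no interval $\Delta$, it contains an endpoint of every $\Delta$ that it meets, and then $F_\Delta(C)\ge\eta$. At most two terms of $w_j(C)$ are nonzero, so $w_j(C)\le2/(\eta m_0)$.
- If $C$ lies in some $\Delta$, it is an inner cell with $|C|\le\ell_j$, and (16) gives $w_j(C)\le\min(1,2M_j|C|/\ell_j)$.

By (22), it follows that, uniformly in $C$,

$$
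w_j(C)\le\mathbf 1\{C\text{ is inner and }\ell_{j+1}<|C|\le\ell_j\}+o(1).
$$

These ranges of lengths are disjoint. Hence $\sum_{j\le j_0}W_j\le n(K-1)(1+o(1))$, uniformly in $K$ and in the plan. Multiply (23) by $W_j+o(n)$ and sum over $j$:

$$
n\mathcal R\ge(1-\eta)(1-2\eta)(1-o(1))\,\tau\sum_{j=0}^{j_0}4^{-j}.
$$

Letting $\eta\to0$ and $j_0\to\infty$ gives the factor $4/3$. □

### 5.9. Proof of Proposition 3

Take $F_0$ uniform, $\Delta=(0,1)$, and the trigonometric family with

$$
M=\lfloor n^{1/(2\alpha)}/\log^2n\rfloor,\qquad\eta=\tfrac12(2\pi M)^{1-\alpha},\qquad a=\frac\eta{\sqrt M\log n}.
$$

By (17), condition (14) holds for large $n$. By Bernstein's inequality, the prior of Lemma 4 is carried by $\mathcal F_\alpha$. The sum of $11a^{-2}$ over all indices is $O(M^{2\alpha}\log^2n)=o(n)$. By (16), $\sum_\lambda\mathcal I_\lambda\le n(K+1)\le3n(K-1)$. Since $1-\eta\ge1/2$, Lemma 4, (15) and (18) give

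$$
n\,\mathcal R_{n,K}(\mathcal F_\alpha)\ge(1-o(1))\,\frac{\tau}{6\alpha^2}.\qquad\square
$$

## References

Barnes, L. P., Han, Y. and Özgür, A. (2020), 'Lower bounds for learning distributions under communication constraints via Fisher information', *Journal of Machine Learning Research* **21**(236), 1–30.

Birgé, L. (1999), 'Interval censoring: a nonasymptotic point of view', *Mathematical Methods of Statistics* **8**(3), 285–298.

Bouaziz, O., Brunel, E. and Comte, F. (2019), 'Nonparametric survival function estimation for data subject to interval censoring case 2', *Journal of Nonparametric Statistics* **31**(4), 952–987.

Brunel, E. and Comte, F. (2009), 'Cumulative distribution function estimation under interval censoring case 1', *Electronic Journal of Statistics* **3**, 1–24.

Dai, Y., Lin, T. and Slivkins, A. (2026), 'The power of two choices in dynamic pricing: as good as full feedback, instance-wise', arXiv:2611.10345.

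Dvijotham, K., McMahan, H. B., Pillutla, K., Steinke, T. and Thakurta, A. (2024), 'Efficient and near-optimal noise generation for streaming differential privacy', *IEEE Symposium on Foundations of Computer Science*.

Efromovich, S. (2021), 'Sharp minimax distribution estimation for current status censoring with or without missing', *The Annals of Statistics* **49**(1), 568–589.

Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Graf, S. and Luschgy, H. (2000), *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer.

Groeneboom, P. and Ketelaars, T. (2011), 'Estimators for the interval censoring problem', *Electronic Journal of Statistics* **5**, 1797–1845.

Groeneboom, P. and Wellner, J. A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser.

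Heinrich, S. (1998), 'Monte Carlo complexity of global solution of integral equations', *Journal of Complexity* **14**, 151–175.

Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023), 'Almost tight error bounds on differentially private continual counting', *ACM–SIAM Symposium on Discrete Algorithms*.

Liu, Y., Chang, X. and Hu, Q. (2026), 'Sharp critical rates for locally private distribution estimation', arXiv:2611.01289.

Mathias, R. (1993), 'The Hadamard operator norm of a circulant and applications', *SIAM Journal on Matrix Analysis and Applications* **14**, 1152–1167.

Okoroafor, P., Gupta, V., Kleinberg, R. and Goh, E. (2023), 'Non-stochastic CDF estimation using threshold queries', arXiv:2301.05682.

Phadia, E. G. (1973), 'Minimax estimation of a cumulative distribution function', *The Annals of Statistics* **1**, 1149–1157.
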